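\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\cG}{\mathcal G}
\newcommand{\cS}{\mathcal S}
\newcommand{\cW}{\mathcal W}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cN}{\mathcal N}
\newcommand{\cE}{\mathcal E}
\newcommand{\tS}{\widetilde{\mathcal S}}
\newcommand{\tW}{\widetilde{\mathcal W}}
\newcommand{\tK}{\widetilde K}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}

\title{The Price of Filtering: Nearly Sharp Lower Bounds for\\ Residual-Certified Koopman Projections}
\author{Claude}
\date{Autonomous unpublished manuscript}

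\begin{document}
\maketitle

\begin{abstract}
Filtered Extended Dynamic Mode Decomposition, introduced by Chen, Mezi\'c and
Tang, approximates the Koopman operator $K$ through a projection that need not
be orthogonal. They ask which projection best suppresses spectral pollution.
We quantify what any choice can achieve on a given range. Call a projection
$\eps$-certified if, for every nonzero computed eigenvalue $\lambda$, its range
contains a unit observable $f$ with $\|Kf-\lambda f\|\le\eps$. The norm of the
projection is the largest factor by which its one-step prediction error exceeds
the least-squares error.

For each small $\eps$ we construct a dissipative system with $\|K\|\le2$ and a
delay dictionary such that every $\eps$-certified projection onto the first
filtered level has norm at least $\exp(c\eps^{-2})$. For the doubling map,
which preserves measure, we obtain $\exp(c\eps^{-1})$. As worst-case bounds,
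both are optimal up to one logarithm in the exponent. Every finite-dimensional
range admits an $\eps$-certified projection of norm at most
$\exp(C\eps^{-2}\log\frac1\eps)$ if $\|K\|\le2$, and at most
$\exp(C\eps^{-1}\log\frac1\eps)$ if the system preserves measure.

Enlarging the dictionary need not remove the obstruction. Every irrational
rotation has an analytic observable for whose delay dictionaries no uniformly
bounded sequence of projections onto the first filtered level makes the
residuals of all nonzero eigenvalues tend to zero.
\end{abstract}

\section{Introduction}\label{sec:intro}

The Koopman operator $Kf=f\circ F$ describes a nonlinear map $F$ by its linear
action on observables. Extended Dynamic Mode Decomposition
(EDMD)~\cite{williams,korda} turns this action into a matrix by projecting
orthogonally onto the span $\cG$ of a dictionary. The resulting model has the
smallest possible one-step error for each observable. When $\cG$ is not
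invariant, however, some of its eigenvalues may correspond to no eigenfunction
of $K$, even approximately. This is spectral pollution.

Chen, Mezi\'c and Tang~\cite{cmt} treat the projection itself as a design
variable. Their Projected Koopman Operator Approximation (PKOA) is
$A_P=P\circ K|_{\cG}$, where $P$ is any projection whose range
$\cS\subseteq\cG$ contains the invariant part of the dictionary. Filtered EDMD
takes the range from the forward--intersection chain
\begin{equation}\label{eq:chain}
\cS_0=\cG,\qquad \cS_{j+1}=\cS_j\cap K\cS_j .
\end{equation}
They prove that $A_P$ keeps each Koopman eigenpair in $\cG$ with nonzero
eigenvalue. This leaves the other eigenvalues of $A_P$ uncontrolled, and their
first open problem is to characterize the optimal projection, for example the
one with the least pollution.

Without a bound on $P$, this is a pole placement problem, and the unwanted
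eigenvalues can all be moved to zero. The norm of $P$ matters, though, because
it is exactly the worst ratio between the prediction error of $A_P$ and the
least-squares error on $\cS$. We therefore ask: how large must $\|P\|$ be if
every nonzero eigenvalue of $A_P$ is to have residual at most $\eps$?

Let $\kappa(\eps)$ be the worst case of this minimal norm over all systems with
$\|K\|\le2$, all dictionaries and all admissible ranges. Let
$\kappa_{\rm mp}(\eps)$ be the worst case over measure-preserving systems. We
prove that, for small $\eps$,
\begin{equation}\label{eq:main}
\frac{c}{\eps^{2}}\le\log\kappa(\eps)\le\frac{C}{\eps^{2}}\log\frac1\eps,
\qquad\qquad
\frac{c}{\eps}\le\log\kappa_{\rm mp}(\eps)\le\frac{C}{\eps}\log\frac1\eps .
\end{equation}
Thus a budget $\|P\|\le R$ guarantees residuals of size
$(\log R)^{-1/2+o(1)}$ in general and $(\log R)^{-1+o(1)}$ for
measure-preserving systems, and no choice of projection guarantees more.

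\paragraph{Contributions.}
\begin{enumerate}
\item[(i)] \textbf{Exponential lower bounds.}
We construct delay dictionaries of size $n$ for which every projection $P$ onto
$\cS_j$ produces at least $n-j-\log_4\|P\|$ nonzero eigenvalues with large
residual. The residuals are at least $1/(140\sqrt n)$ for a dissipative system
(Theorem~\ref{thm:diss}) and at least $1/(128n)$ for the doubling map
(Theorem~\ref{thm:mp}).

\item[(ii)] \textbf{Pollution that persists under refinement.}
For any irrational rotation we construct one analytic observable such that
projections of bounded norm onto $\cS_1$ produce a nonzero eigenvalue with
residual bounded below, along an infinite sequence of delay dictionaries
(Theorem~\ref{thm:rot}).

\item[(iii)] \textbf{Optimality of the exponents.}
We bound the minimal norm on any range by an explicit integral of its residual
function (Theorem~\ref{thm:upper}). The bound does not involve the dimension of
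the range and gives the upper estimates in~\eqref{eq:main}.
\end{enumerate}

\paragraph{Other related work.}
Residual DMD~\cite{resdmd} supplies the residual used here. It screens
eigenvalues and computes pseudospectra, but does not choose a projection.
Subspace methods~\cite{ssd,tssd,conradie,shah} shrink the range, whereas we
optimize the projection on a given range. The mpEDMD algorithm~\cite{mpedmd}
puts all eigenvalues on the unit circle, which does not by itself make their
residuals small. For Galerkin methods, the possible location of pollution is
described in~\cite{levitin,bmt}, and ways to avoid it for structured operators
are given in~\cite{lewin,bm}.

The closest mathematical results come from control theory. Pole placement goes
back to Wonham~\cite{wonham}, and it is known to be badly conditioned when there
are many poles and few inputs~\cite{he,mx}. Lemma~\ref{lem:count} is an
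elementary form of that phenomenon. What our examples add is its dependence on
the residual tolerance. The minimum of the residual function is Eising's
distance to uncontrollability~\cite{eising} for the adjoint system. Spectrum
assignment in Hilbert space is studied in~\cite{eckstein,takahashi,grs}. Our
deflation step adapts the staircase reduction~\cite{vandooren}, with small
singular values discarded in the spirit of~\cite{eckstein}. The appendix works
with the vector bundle of Martin and Hermann~\cite{martin}. We know of no
published estimates of the form~\eqref{eq:main}.

\paragraph{Outline.}
Section~\ref{sec:prelim} defines certified projections.
Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:upper}
proves the upper bound. Section~\ref{sec:conclusion} lists what remains open.
Appendix~\ref{app} contains the analytic part of the upper bound.

\section{Preliminaries}\label{sec:prelim}

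\paragraph{Notation.}
All spaces are complex, $\mu$ is a probability measure, and $K$ is bounded on
$L^2(\mu)$. We write $P_{\mathcal V}$ for the orthogonal projection onto
$\mathcal V$, $\sigma(T)$ for the spectrum of $T$, and $dA$ for area measure.
Eigenvalues are counted with algebraic multiplicity. The letters $c,C$ denote
positive absolute constants that may change from line to line.

\subsection{Admissible Projections and Residuals}

Following~\cite{cmt}, a linear idempotent $P$ is \emph{admissible} if its domain
contains $K\cG$ and its range $\cS\subseteq\cG$ contains every subspace
$\mathcal V\subseteq\cG$ with $K\mathcal V=\mathcal V$. We assume $\cS\ne\{0\}$.
The nonzero eigenvalues of $A_P$ are those of $PK|_{\cS}$, so they depend only
on the restriction of $P$ to $\cS+K\cS$. We write $\|P\|$ for the $L^2(\mu)$
operator norm of this restriction. Conversely, any projection of $\cS+K\cS$ onto
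$\cS$ extends to $L^2(\mu)$ with the same norm, by composition with
$P_{\cS+K\cS}$.

For $f,f'\in\cS$ we have $Kf-A_Pf=(I-P)(Kf-f')$. If $K\cS\not\subseteq\cS$,
then $\|I-P\|=\|P\|$, as for every nontrivial projection on a Hilbert
space~\cite{szyld}. Hence $\|P\|$ is the best constant in
\[
\|Kf-A_Pf\|\le\|P\|\,\dist(Kf,\cS),\qquad f\in\cS .
\]

\begin{definition}[Certified projection]
The \emph{residual} of $z\in\mathbb C$ on $\cS$ is
\[
s(z):=\min\{\|(K-z)f\|: f\in\cS,\ \|f\|=1\}.
\]
A projection $P$ onto $\cS$ is \emph{$\eps$-certified} if $s(\lambda)\le\eps$
for every nonzero eigenvalue $\lambda$ of $PK|_{\cS}$.
\end{definition}

Zero is exempt because Filtered EDMD sends discarded directions there. The
observable attaining $s(\lambda)$ need not be the computed eigenvector. Our
lower bounds therefore also apply to the stricter requirement that each computed
eigenpair with $\lambda\ne0$ have a small residual.

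\subsection{Delay Dictionaries}

Suppose that $g,Kg,K^2g,\dots$ are linearly independent. The \emph{delay
dictionary} of size $n$ and its chain~\eqref{eq:chain} are
\[
\cG=\spn\{g,\dots,K^{n-1}g\},\qquad \cS_j=\spn\{K^jg,\dots,K^{n-1}g\}.
\]
No nonzero subspace of $\cG$ is invariant, so every subspace is the range of an
admissible projection. Define the \emph{defect}
$r(\cS):=\dim(\cS+K\cS)-\dim\cS$. Then $r(\cS_j)=1$ for $0\le j<n$, and
$r(\cS)\le n+1-\dim\cS$ for every $\cS\subseteq\cG$.

\section{Lower Bounds for Admissible Projections}\label{sec:lower}

If $K$ is close to a multiple of the identity on $\cS$, a projection of moderate
norm can move only a few eigenvalues away from that multiple.

\begin{lemma}[Eigenvalue count]\label{lem:count}
Suppose $z_0\ne0$ and $\|(K-z_0)f\|\le\frac14|z_0|\,\|f\|$ for all $f\in\cS$.
For every projection $P$ onto $\cS$, the operator $PK|_{\cS}$ has at least
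\[
\dim\cS-r(\cS)\log_4\|P\|
\]
eigenvalues in the disc $|z-z_0|<|z_0|$. All of them are nonzero.
\end{lemma}

\begin{proof}
Put $T=PK|_{\cS}$ and $r=r(\cS)$. The map $T-z_0=P(K-z_0)|_{\cS}$ has norm at
most $\|P\||z_0|/4$. It equals $K-z_0$ on $\{f\in\cS:Kf\in\cS\}$, which has
codimension $r$. So at most $r$ of its singular values exceed $|z_0|/4$.
By Weyl's inequality, the product of the moduli of any $m$ eigenvalues of a
matrix is at most the product of its $m$ largest singular values. If $m$
eigenvalues of $T$ lie outside the disc, this gives
$|z_0|^m\le(|z_0|/4)^m\|P\|^r$.
\end{proof}

To apply the lemma, we need long delay dictionaries on which $K$ is close to
$z_0$, although no point of the disc has a small residual.

\subsection{A dissipative system}

\begin{theorem}[Dissipative lower bound]\label{thm:diss}
Let $F(x)=\min(2x,1)$ on $[0,1]$. For every $n\ge1$ there are an atomic
probability measure $\mu$ and a delay dictionary of size $n$ such that:
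\begin{enumerate}
\item[\textnormal{(a)}] $\|K\|\le\sqrt2$, and
$\|(K-z)f\|\ge\|f\|/(140\sqrt n)$ for all $|z|\le\frac12$ and all
$f\in L^2(\mu)$.
\item[\textnormal{(b)}] For $0\le j<n$ and every admissible projection $P$ onto
$\cS_j$, the operator $A_P$ has at least $n-j-\log_4\|P\|$ eigenvalues in the
disc $|z-\frac14|<\frac14$.
\end{enumerate}
In particular, if $\eps<1/(140\sqrt n)$, every $\eps$-certified projection onto
$\cS_j$ has norm at least $4^{\,n-j}$.
\end{theorem}

\begin{proof}
\emph{Step 1 (A weighted Bergman space).}
Put $N=400n$ and $m_k=\binom{N+k-1}{k}^{-1}$. Let $\mathcal A$ be the space of
holomorphic functions $u=\sum_ku_k\zeta^k$ on the unit disc with
\[
\|u\|^2:=\frac{N-1}{\pi}\int_{|\zeta|<1}|u|^2(1-|\zeta|^2)^{N-2}\,dA
=\sum_{k\ge0}m_k|u_k|^2<\infty .
\]
Since $m_{k+1}/m_k=(k+1)/(N+k)$, we have
$N^{-1/2}\|u\|\le\|\zeta u\|\le\|u\|$. For polynomials of degree less than $n$
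we also have $\|\zeta u\|\le\sqrt{n/N}\,\|u\|=\|u\|/20$.

For $|a|<1$ let $\phi_a=(\zeta-a)/(1-\bar a\zeta)$. By the standard change of
variables~\cite{hkz},
\[
U_au:=(1-|a|^2)^{N/2}(1-\bar a\zeta)^{-N}\,u\circ\phi_a
\]
is unitary on $\mathcal A$, and $U_a(\zeta u)=\phi_aU_au$. Writing
$\zeta-a=(1-\bar a\zeta)\phi_a$ gives
\begin{equation}\label{eq:berg-low}
\|(\zeta-a)u\|\ge(1-|a|)N^{-1/2}\|u\|,\qquad u\in\mathcal A .
\end{equation}
The image under $U_{1/4}$ of the polynomials of degree less than $n$ is
\[
\widehat{\cG}=\{q\,\widehat g:\deg q<n\},\qquad
\widehat g:=(1-\zeta/4)^{-(N+n-1)} .
\]
The same factorization gives
\begin{equation}\label{eq:berg-up}
\|(\zeta-\tfrac14)u\|\le\tfrac54\cdot\tfrac1{20}\|u\|=\tfrac1{16}\|u\|,
\qquad u\in\widehat{\cG}.
\end{equation}

\emph{Step 2 (Koopman realization).}
The sequence $m_k$ is summable. Let $\mu$ be proportional to
$\delta_1+\sum_{k\ge0}m_k\delta_{2^{-k-1}}$. Up to a constant factor in the
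norm, $L^2(\mu)$ is identified with $\mathbb C\oplus\mathcal A$ by
$f\mapsto\bigl(f(1),\sum_kf(2^{-k-1})\zeta^k\bigr)$. In these coordinates
\[
K(b,u)=(b,\ b+\zeta u),
\]
so $\|K\|\le\sqrt2$. Let $|z|\le\frac12$ and $t=\|(K-z)(b,u)\|$. The first
component gives $|b|\le2t$, and the second then gives $\|(\zeta-z)u\|\le3t$.
By~\eqref{eq:berg-low}, $\|u\|\le6\sqrt N\,t$. Hence
$\|(b,u)\|\le7\sqrt N\,t=140\sqrt n\,t$, which is~(a).

The delay dictionary of $g=(0,\widehat g)$ is $\{0\}\oplus\widehat{\cG}$.
By~\eqref{eq:berg-up}, Lemma~\ref{lem:count} applies with $z_0=\frac14$ and
gives~(b).
\end{proof}

Part~(a) holds on all of $L^2(\mu)$, so no larger dictionary can certify the
eigenvalues in~(b). This is a statement about approximate eigenvalues. The
operator $K-z$ is not onto at these points.

\subsection{A measure-preserving system}

\begin{theorem}[Measure-preserving lower bound]\label{thm:mp}
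Let $F(x)=2x\bmod1$ with Lebesgue measure, and take the delay dictionary of size
$n$ generated by $g=(I+K)^{127n}e^{2\pi ix}$. For $0\le j<n$:
\begin{enumerate}
\item[\textnormal{(a)}] Every $z\in\mathbb C$ has residual at least $1/(128n)$
on $\cS_j$.
\item[\textnormal{(b)}] For every admissible projection $P$ onto $\cS_j$, the
operator $A_P$ has at least $n-j-\log_4\|P\|$ eigenvalues in the disc $|z-1|<1$.
\end{enumerate}
In particular, if $\eps<1/(128n)$, every $\eps$-certified projection onto
$\cS_j$ has norm at least $4^{\,n-j}$.
\end{theorem}

\begin{proof}
Put $N=127n$ and $M=128n$. The functions $K^ke^{2\pi ix}$ are orthonormal, and
we identify them with the monomials $\zeta^k$. Then $K$ is multiplication by
$\zeta$, and $\cG$ consists of the polynomials $f=\sum_{k<M}f_k\zeta^k$
divisible by $(1+\zeta)^N$.

(a) Let $h=(\zeta-z)f$. If $|z|\le1$, then $f_k=\sum_{i=0}^{M-1}z^ih_{k+1+i}$.
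If $|z|\ge1$, then $f_k=-\sum_{i=0}^{k}z^{-i-1}h_{k-i}$ for $k<M$. In both cases
$\|f\|\le M\|h\|$.

(b) We use the difference operator of the discrete Chebyshev polynomials,
\[
(\mathcal La)_k=k(M-k)(a_k-a_{k-1})-(k+1)(M-k-1)(a_{k+1}-a_k),\qquad 0\le k<M .
\]
It is self-adjoint, with quadratic form $\sum_{k=1}^{M-1}k(M-k)|a_k-a_{k-1}|^2$.
It maps $k^i$ to $i(i+1)k^i$ plus lower powers of $k$. Hence
$\mathcal L\ge N(N+1)$ on the orthogonal complement of the polynomials in $k$ of
degree less than $N$. For $f\in\cG$, the sequence $a_k=(-1)^kf_k$ lies in this
complement. Therefore
\[
N^2\|f\|^2\le\sum_{k=1}^{M-1}k(M-k)|f_k+f_{k-1}|^2
\le\frac{M^2}4\|(1+\zeta)f\|^2 .
\]
By the parallelogram law,
$\|(\zeta-1)f\|^2\le4(1-N^2/M^2)\|f\|^2\le\|f\|^2/16$. Now apply
Lemma~\ref{lem:count} with $z_0=1$.
\end{proof}

\begin{remark}[Ranges outside the chain]
Lemma~\ref{lem:count} applies to every subspace of the dictionaries in
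Theorems~\ref{thm:diss} and~\ref{thm:mp}. At the stated tolerances, a certified
projection onto any subspace of codimension $j<n$ has norm at least
$4^{(n-j)/(j+1)}$. Certification with a bounded norm thus requires discarding a
fixed fraction of the dictionary.
\end{remark}

\subsection{Irrational rotations: persistent pollution}

In the preceding examples the observable depends on $n$. We now fix the system
and the observable, and let the dictionary grow.

\begin{theorem}[Pollution under refinement]\label{thm:rot}
Let $F(x)=x+\alpha\bmod1$, with $\alpha$ irrational and $\mu$ Lebesgue measure.
There is a complex-valued real-analytic observable $g$ with the following
property. Let $\Sigma$ be the closure of the set of Koopman eigenvalues present
in $g$. For every $R\ge1$ there is $\eps>0$ such that, for all large $j$ and
the delay dictionary of size $2^j$, every admissible projection $P$ onto $\cS_1$
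with $\|P\|\le R$ gives an eigenvalue $\lambda$ of $A_P$ with
\[
|\lambda|\ge\eps,\qquad s(\lambda)\ge\dist(\lambda,\Sigma)\ge\eps .
\]
\end{theorem}

\begin{proof}
Call a finite subset $\Theta$ of the unit circle \emph{rigid} if every function
$\sum_{t\in\Theta}b_t/(z-t)$ with $\sum b_t=1$ and $\max|b_t|\le\frac12$ has a
zero in $\mathbb C\setminus(\Theta\cup\{0\})$. A single point is vacuously rigid.

\emph{Step 1 (Splitting preserves rigidity).}
Let $\Theta$ be rigid, and give each $t\in\Theta$ a partner $t'\ne t$ on the
circle. We claim that the doubled set is rigid when the partners are close
enough. Otherwise there is a sequence of counterexamples with all $t'\to t$.
Each has the form
\[
z^m\prod_{t\in\Theta}(z-t)^{e_t}(z-t')^{e'_t},\qquad
m\ge0,\quad e_t,e'_t\ge-1,\quad m+\sum_t(e_t+e'_t)=-1 .
\]
There are finitely many choices of exponents, so we may assume that they are
constant along the sequence. If $e_t=e'_t=-1$, the residue at $t$ tends to
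infinity, which is excluded. So each pair contains at most one pole. The limit
$z^m\prod_t(z-t)^{e_t+e'_t}$ then has simple poles, with residues of modulus at
most $\frac12$ and sum $1$. It has no zero outside $\Theta\cup\{0\}$, contrary
to rigidity.

\emph{Step 2 (Rigidity is stable).}
If $\Theta$ is rigid, the following holds for all small $\varrho>0$. Let $\beta$
be a complex measure with $\beta(\mathbb C)=1$, supported on the closed discs of
radius $\varrho$ about the points of $\Theta$, and with total variation at most
$\frac12$ on each disc. Then $\int(z-t)^{-1}d\beta(t)$ has a zero at distance at
least $2\varrho$ from $\Theta\cup\{0\}$. Indeed, along any sequence of such
measures with $\varrho\to0$, a subsequence of the transforms converges locally
uniformly off $\Theta$ to a function of the kind in the definition of rigidity.
The limit is not identically zero, so Hurwitz's theorem applies at its zero.

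\emph{Step 3 (The observable).}
The eigenvalues $e^{2\pi ik\alpha}$ are dense in the circle. By Step~1 we can
choose rigid sets $\Theta_0\subset\Theta_1\subset\cdots$ of eigenvalues with
$|\Theta_j|=2^j$, each obtained by splitting the previous one. After choosing
$\Theta_j$, fix a radius $\varrho_j$ as in Step~2, with disjoint discs and with
$\varrho_j\le\varrho_{j-1}/2$ if $j\ge1$. Choose the next partners within
distance $\varrho_j/2$. Then, for $j\ge i$, each disc of radius $\varrho_i$
about a point of $\Theta_i$ contains exactly $2^{j-i}$ points of $\Theta_j$.

We now put positive weights $\nu(t)$ on $\bigcup_j\Theta_j$, starting with any
weight on $\Theta_0$. For $j\ge1$ set
\[
\omega_j(z)=\prod_{t\in\Theta_j}(z-t),\qquad
q_j(z)=2^{1-j}\sum_{t\in\Theta_j\setminus\Theta_{j-1}}\frac{\omega_j(z)}{z-t}.
\]
The polynomial $q_j$ is monic of degree $2^j-1$. Give each
$t\in\Theta_j\setminus\Theta_{j-1}$ the weight $\nu(t)=W_j/|\omega_j'(t)|^2$.
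The points of $\Theta_j$ then contribute $2^{1-j}W_j$ to $\|q_j\|_\nu^2$.
By choosing the numbers $W_j>0$ successively small enough, we ensure that
\begin{equation}\label{eq:weights}
\nu(t)|\omega_j'(t)|^2\ge W_j\quad(t\in\Theta_j),\qquad
\|q_j\|_\nu^2\le2^{2-j}W_j ,
\end{equation}
and that $\nu(e^{2\pi ik\alpha})\le e^{-k^2}$ outside $\Theta_0$. Then
$g=\sum_k\nu(e^{2\pi ik\alpha})^{1/2}e^{2\pi ikx}$ is real-analytic, and
$\|q(K)g\|=\|q\|_\nu$ for every polynomial $q$. In particular, the delays of $g$
are linearly independent and $s(z)\ge\dist(z,\Sigma)$.

\emph{Step 4 (A bounded projection).}
Fix $i\ge1$ with $2(1+R)2^{-i/2}\le\frac12$, and let $j\ge i$. Identify
$Kq(K)g$ with $q$. Then $\cS_1$ consists of the polynomials of degree less than
$2^j-1$. The kernel of $P$ in $\cS_1+K\cS_1$ is spanned by a monic polynomial
$q$ of degree $2^j-1$. Each root $\lambda$ of $q$ is an eigenvalue of $A_P$,
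with eigenvector $q/(z-\lambda)$.

Write $q/\omega_j=\sum_{t\in\Theta_j}b_t/(z-t)$, so that $\sum b_t=1$ and
$q(t)=b_t\omega_j'(t)$. Since $q=(I-P)q_j$, \eqref{eq:weights} gives
\[
W_j\sum_t|b_t|^2\le\|q\|_\nu^2\le(1+R)^2\,2^{2-j}W_j .
\]
By the Cauchy--Schwarz inequality, the sum of $|b_t|$ over any $2^{j-i}$ points
is at most $2(1+R)2^{-i/2}\le\frac12$. Step~2, applied to $\Theta_i$, yields a
root of $q$ at distance at least $2\varrho_i$ from $\Theta_i\cup\{0\}$. Since
$\Sigma$ lies within $\varrho_i$ of $\Theta_i$, we may take $\eps=\varrho_i$.
\end{proof}

\section{Construction of Certified Projections}\label{sec:upper}

We now show that the exponents in Theorems~\ref{thm:diss} and~\ref{thm:mp}
cannot be raised, even by ranges of arbitrarily large dimension and defect.
The construction has two stages. We first allow the kernel of the projection to
depend polynomially on the spectral parameter. We then remove this dependence,
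one degree at a time, along a thresholded intersection chain.

\subsection{Polynomial closures and deflation}

A \emph{pencil} $(K,\cS,\cW)$ consists of finite-dimensional Hilbert spaces
$\cS\subseteq\cW$ and a linear map $K:\cS\to\cW$. In this section $\cS=\{0\}$ is
allowed. Put $\cY=\cW\ominus\cS$.

\begin{definition}[Closure]
A \emph{closure of order $\ell$} is a polynomial $Q(z)=\sum_{i=0}^\ell Q_iz^i$
with linear coefficients $Q_i:\cY\to\cW$ and $P_{\cY}Q_\ell=I$. Its size and
spectrum are
\[
|Q|:=\sum_i\|Q_i\|,\qquad \sigma(Q):=\{z:(K-z)\cS+Q(z)\cY\ne\cW\}.
\]
\end{definition}

A closure $Q$ of order zero defines the projection $P=I-QP_{\cY}$ onto $\cS$,
whose kernel is $Q\cY$. It satisfies
\begin{equation}\label{eq:order0}
\sigma(PK)=\sigma(Q),\qquad \|P\|\le1+|Q| .
\end{equation}

For $0<\delta\le1$, let $B=P_{\cY}K$, and let $\cS'\subseteq\cS$ be the spectral
subspace of $B^*B$ for $[0,\delta^2)$. The \emph{$\delta$-deflation} of the
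pencil is $(K',\cS',\cS)$, where $K'=P_{\cS}K|_{\cS'}$. It satisfies
\begin{equation}\label{eq:defl}
\|K'\|\le\|K\|,\qquad \|K'-K|_{\cS'}\|\le\delta .
\end{equation}
For small enough $\delta$ we have $K\cS'=\cS\cap K\cS$, so deflation is a
thresholded form of one step of~\eqref{eq:chain}.

\begin{lemma}[Lowering the order]\label{lem:defl}
Let $\|K\|\le3$. If the $\delta$-deflation has a closure $Q'$ of order $\ell+1$,
then the original pencil has a closure $Q$ of order $\ell$ with
\[
\sigma(Q)\subseteq\sigma(Q')\cup\{0\},\qquad 1+|Q|\le\frac4\delta\,(1+|Q'|).
\]
\end{lemma}

\begin{proof}
Put $\cY'=\cS\ominus\cS'$, $\cY_1=B\cY'$, $\cY_0=\cY\ominus\cY_1$ and
$K_1=(I-P_{\cY_0})K$. Since $B\cS'\subseteq\cY_0$, we have $K_1|_{\cS'}=K'$ and
$P_{\cY}K_1=BP_{\cY'}$. The polynomial
\[
R(z):=Q'(z)+z^\ell(K_1-z)Q'_{\ell+1}
\]
has degree at most $\ell$, and $|R|\le3|Q'|$. The $\cY$-component of its
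coefficient of $z^\ell$ is $B|_{\cY'}$. This map is a bijection onto $\cY_1$
whose inverse has norm at most $1/\delta$. Hence
\[
Q(z):=R(z)(B|_{\cY'})^{-1}P_{\cY_1}+z^\ell P_{\cY_0}
\]
is a closure of order $\ell$ with $|Q|\le1+3|Q'|/\delta$.

Let $z\notin\sigma(Q')\cup\{0\}$ and $\mathcal V=(K-z)\cS+Q(z)\cY$. Then
$\mathcal V$ contains $\cY_0$, hence $(K_1-z)\cS$, hence $Q'(z)\cY'$. It
therefore contains $(K'-z)\cS'+Q'(z)\cY'=\cS$. It follows that $\mathcal V$
contains $K\cS$ and $\cY_1$, so $\mathcal V=\cW$.
\end{proof}

\subsection{The upper bound}

For a pencil with $\cS\ne\{0\}$ and $\|K\|\le1$, the residual $s$ is
$1$-Lipschitz and satisfies $|z|-1\le s(z)\le|z|+1$. For $0<\eps\le\frac12$
define
\begin{equation}\label{eq:D}
D_\eps:=\int_{|z|\le2}\frac{dA(z)}{(\eps+s(z))^2},
\qquad\text{so that}\qquad 1\le D_\eps\le4\pi\eps^{-2}.
\end{equation}
The following proposition is proved in Appendix~\ref{app}.

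\begin{proposition}[A closure of low order]\label{prop:closure}
There is an absolute constant $C_*$ such that every such pencil has a closure
$Q$ of order at most $C_*D_\eps$ with
\[
|Q|\le\eps^{-C_*D_\eps},\qquad \sigma(Q)\subseteq\{z:s(z)\le\eps\}\cup\{0\}.
\]
\end{proposition}

\begin{theorem}[Upper bound on every range]\label{thm:upper}
Let $\cS\ne\{0\}$ be finite-dimensional, $\|K|_{\cS}\|\le1$, and
$0<\eps\le\frac12$. There is an $\eps$-certified projection onto $\cS$ with
\[
\log\|P\|\le C\,D_\eps\log\frac1\eps .
\]
\end{theorem}

\begin{proof}
Put $\ell=\lceil9C_*D_\eps\rceil$ and $\delta=\eps/(2\ell)$. Apply
$\delta$-deflation $\ell$ times to $(K,\cS,\cS+K\cS)$. We construct a closure
$Q$ of order $\ell$ for the final pencil. If its domain is zero, take
$Q=z^\ell I$. Otherwise its residual $s'$ satisfies $s'\ge s-\eps/2$
by~\eqref{eq:defl}. Hence
\[
\eps/2+s'\ge\max(\eps/2,s)\ge(\eps+s)/3,
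\]
and its integral~\eqref{eq:D} at tolerance $\eps/2$ is at most $9D_\eps$. Take
the closure given by Proposition~\ref{prop:closure} at that tolerance, and
multiply it by a power of $z$ to make its order $\ell$.

In both cases $|Q|\le\eps^{-CD_\eps}$ and
$\sigma(Q)\subseteq\{s\le\eps\}\cup\{0\}$. Apply Lemma~\ref{lem:defl} $\ell$
times, and then~\eqref{eq:order0}. This gives an $\eps$-certified projection of
norm at most $(4/\delta)^\ell(1+|Q|)\le\eps^{-CD_\eps}$.
\end{proof}

\begin{corollary}[Worst-case cost of certification]
The estimates~\eqref{eq:main} hold for all sufficiently small $\eps$. The lower
bounds are already attained on the first filtered level of delay dictionaries.
\end{corollary}

\begin{proof}
For the lower bounds, take $j=1$, with $n=\lfloor(150\eps)^{-2}\rfloor$ in
Theorem~\ref{thm:diss} and $n=\lfloor(129\eps)^{-1}\rfloor$ in
Theorem~\ref{thm:mp}. If $\|K\|\le2$, apply Theorem~\ref{thm:upper} to $K/2$ at
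tolerance $\eps/2$ and use~\eqref{eq:D}. If $F$ preserves $\mu$, then $K$ is an
isometry. Thus $s(z)\ge\bigl||z|-1\bigr|$ and $D_\eps\le8\pi/\eps$, and
Theorem~\ref{thm:upper} applies directly.
\end{proof}

\begin{remark}[Information used]
The construction uses only the pencil $(K,\cS,\cS+K\cS)$. This is determined by
the Gram matrix of a basis of $\cS$ together with its Koopman image. The lower
bounds hold even when the projection is chosen with full knowledge of the system.
\end{remark}

\section{Conclusion and future work}\label{sec:conclusion}

On a fixed range, optimizing the projection in PKOA can bring the residual of
every nonzero eigenvalue below $\eps$. In the worst case this multiplies the
one-step prediction error by $\exp(\eps^{-2+o(1)})$ when $\|K\|\le2$, and by
$\exp(\eps^{-1+o(1)})$ for measure-preserving systems. Even for a fixed analytic
observable of a rotation, uniformly bounded projections may be unable to remove
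pollution in the limit.

Three questions remain. We do not know whether the logarithm in~\eqref{eq:main}
is necessary. The upper bound certifies eigenvalues, and we have not proved it
for the residuals of the computed eigenvectors. Finally, our examples are
designed to be difficult, and the cost for a particular system and dictionary
may be far smaller.

\appendix
\section{Auxiliary Result}\label{app}

\begin{proof}[Proof of Proposition~\ref{prop:closure}]
We enlarge the pencil so that some projection has no eigenvalues near a contour
$\Gamma$ surrounding $\{s\le\eps/2\}$. We then show that $O(D_\eps)$ deflations
exhaust the spectral subspace outside $\Gamma$. Lemma~\ref{lem:defl} moves those
eigenvalues to zero.

If $\cY=\{0\}$, the trivial closure has spectrum $\{s=0\}$, so assume
$\cY\ne\{0\}$. Call a quantity \emph{moderate} if its norm is at most
$\eps^{-C}$. Let $J:\cY\to\cW$ be the inclusion. Where $s(z)>0$, the space
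$\cN_z:=\cW\ominus(K-z)\cS$ has the same dimension as $\cY$. Let $\Pi(z)$ be the
orthogonal projection onto it, and let $I_z$ be any isometry of $\cY$ onto it.
Orthogonal projections of equal rank satisfy $\|P_1-P_2\|=\|(I-P_1)P_2\|$.
Applying this to the spaces $(K-z)\cS$, $(K-w)\cS$ and $\cS$ gives
\begin{equation}\label{eq:lip}
\|\Pi(z)-\Pi(w)\|\le\frac{|z-w|}{s(w)},\qquad
\|\Pi(z)-P_{\cY}\|\le\frac1{|z|}\quad(|z|>1).
\end{equation}

\smallskip
\emph{Step 1 (A Lipschitz frame on a contour).}
Put $d=\eps/100$. Let $U$ be the union of the closed squares of the grid
$d(\mathbb Z+i\mathbb Z)$ that meet $\{s\le\eps/2\}$, and let
$\Gamma=\partial U$. Both may be empty. We have $s<\eps$ on $U$, and $s>\eps/2$
on $\Gamma$ and outside $U$. Within distance $4d$ of $\Gamma$ we have
$\eps/3<s<\eps$.

We define linear maps $\Phi(z):\cY\to\cW$ for $z\in\mathbb C$. At a grid vertex
$a$, set $\Phi(a)=I_a$ if $a\in\Gamma$, and $\Phi(a)=J$ otherwise. On an edge
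$[a,b]\subseteq\Gamma$, \eqref{eq:lip} shows that the polar factor $V$ of
$\Pi(a)I_b$ is an isometry onto $\cN_a$ with $\|V-I_b\|\le1/25$. Write
$V=I_ae^{i\Omega}$ with $\Omega$ Hermitian and $\|\Omega\|\le\pi$, and set
\[
\Phi(a+t(b-a))=I_ae^{it\Omega}+t(I_b-V),\qquad 0\le t\le1 .
\]
Interpolate linearly on the other edges. In each square, interpolate linearly
along rays to the value $J$ at the center. Then $\Phi$ is $(C/\eps)$-Lipschitz
in operator norm and equals $J$ on every square that misses $\Gamma$. For
$z\in\Gamma$, the map $\Pi(z)\Phi(z)$ is within $1/10$ of an isometry.

\smallskip
\emph{Step 2 (Rational approximation).}
We discretize the Cauchy--Pompeiu formula
\[
\Phi(z)=J+\frac1\pi\int\frac{\bar\partial\Phi(\zeta)}{z-\zeta}\,dA(\zeta),
\]
as is classical in rational approximation. Let $h=d/m$, where $m$ is a positive
integer. Let $\chi_p$ be the bilinear hat functions of the lattice
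$h(\mathbb Z+\frac12)+ih(\mathbb Z+\frac12)$, and let $\Lambda$ be the set of
lattice points within $3d$ of $\Gamma$. Define
\[
R(z)=J+\sum_{p\in\Lambda}\frac{R_p}{z-p},\qquad
R_p=\frac1\pi\int\chi_p\,\bar\partial\Phi\,dA .
\]
The same integral vanishes at all other lattice points. Let
$\Gamma^+=\{z:\dist(z,\Gamma)\le h/4\}$. This set has distance at least $h/4$
from the lattice. For $z\in\Gamma^+$, the error of bilinear interpolation
satisfies
\[
\Bigl|\frac1{z-\zeta}-\sum_p\frac{\chi_p(\zeta)}{z-p}\Bigr|\le
\begin{cases}
Ch^2|z-\zeta|^{-3},&|z-\zeta|\ge4h,\\
|z-\zeta|^{-1}+4/h,&|z-\zeta|<4h.
\end{cases}
\]
Its integral over $\zeta$ is at most $Ch$. Thus $\|R-\Phi\|\le Ch/\eps$ on
$\Gamma^+$, with $C$ independent of $m$. Moving $z\in\Gamma^+$ to a nearest
point of $\Gamma$ also changes $\Pi\Phi$ by at most $Ch/\eps$. We fix $m$ as an
absolute constant so large that
\begin{equation}\label{eq:frame}
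\text{the singular values of }\Pi(z)R(z)\text{ lie in }[\tfrac12,2]
\quad\text{for }z\in\Gamma^+ .
\end{equation}
Each $p\in\Lambda$ is the center of a square of side $h$ on which $s<\eps$, and
hence $|z|<\frac32$. These squares do not overlap, so
$L:=|\Lambda|\le CD_\eps$.

\smallskip
\emph{Step 3 (An enlarged pencil).}
Put $\eta=1/(L+1)$ and define
\[
\tS=\cS\oplus\bigoplus_{p\in\Lambda}\cN_p,\qquad
\tW=\cW\oplus\bigoplus_{p\in\Lambda}\cN_p,\qquad
\tK\bigl(f,(y_p)\bigr)=\Bigl(Kf+\eta\sum_py_p,\ (py_p)\Bigr).
\]
Then $\|\tK\|\le3$ and $\tW\ominus\tS=\cY$. For $z\notin\Lambda$ and
$\xi=(\xi_0,(\xi_p))\in\tW$, set
\[
\pi_z\xi=\xi_0+\eta\sum_p\frac{\xi_p}{z-p}.
\]
A direct calculation gives $\pi_z(\tK-z)(f,(y_p))=(K-z)f$. If also $s(z)>0$,
the equation $(\tK-z)x=\xi$ is solvable exactly when $\Pi(z)\pi_z\xi=0$, and its
unique solution is
\begin{equation}\label{eq:solve}
x=\Bigl((K-z)^{-1}\pi_z\xi,\ \bigl(\xi_p/(p-z)\bigr)\Bigr).
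\end{equation}

Write $R_p=\Pi(p)R_p+(K-p)X_p$ with $X_p:\cY\to\cS$, and put
\[
Z=\Bigl(J+\sum_pX_p,\ \bigl(\eta^{-1}\Pi(p)R_p\bigr)\Bigr):\cY\to\tW .
\]
This is a closure of order zero for the enlarged pencil. It is moderate, because
$s(p)>\eps/3$. Since $R(z)=\pi_zZ+(K-z)\sum_pX_p/(z-p)$, we have
\begin{equation}\label{eq:ZR}
\Pi(z)\pi_zZ=\Pi(z)R(z),\qquad z\in\Gamma^+ .
\end{equation}

\smallskip
\emph{Step 4 (Local coordinates).}
For $z\notin\Lambda$ with $s(z)>0$, define a seminorm on $\tW$ by
\[
|\xi|_z=\min\{1,\dist(z,\Lambda)/h\}\,\|\Pi(z)\pi_z\xi\| .
\]
It vanishes on $(\tK-z)\tS$. A \emph{chart} is a set $V\subseteq\{s>0\}$ with a
moderate map $H:\cY\to\tW$ satisfying two conditions. First,
\[
\Xi_H(z):\tS\oplus\cY\to\tW,\qquad (x,y)\mapsto(\tK-z)x+Hy,
\]
has a moderate inverse for $z\in V$. Second, $c\|y\|\le|Hy|_z\le C\|y\|$ for
$z\in V\setminus\Lambda$.

By~\eqref{eq:solve}, a moderate $H$ defines a chart on $V$ if, throughout $V$,
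we have $s\ge\eps/3$, $\dist(z,\Lambda)\ge h/8$, and the singular values of
$\Pi(z)\pi_zH$ lie in $[\frac12,2]$. Thus $(\Gamma^+,Z)$ is a chart,
by~\eqref{eq:frame} and~\eqref{eq:ZR}. So is the \emph{exterior chart}
$(\{|z|\ge9\},(J,0))$, by~\eqref{eq:lip}.

For $w\in\mathbb C$, let $B_w$ be the closed disc about $w$ of radius
\[
\rho(w):=\frac{h}{40\eps}\,(\eps+s(w)).
\]
If $s(w)\le3\eps$, then $\rho(w)\le h/10$. If $s(w)>3\eps$, then $s>2\eps$ on
$B_w$, so $B_w$ has distance at least $\eps$ from $U\cup\Lambda$. Consequently
\begin{equation}\label{eq:overlap}
B_w\setminus U\subseteq\Gamma^+\quad(w\in U),\qquad
B_w\cap U\subseteq\Gamma^+\quad(w\notin U).
\end{equation}
For $w\notin U$ we have $\rho(w)\le s(w)/1000$, and we define a chart on $B_w$
as follows.
\begin{itemize}
\item If $\dist(w,\Lambda)\ge h/4$, take $H=(I_w,0)$. The criterion above
applies, by~\eqref{eq:lip}.
\item If $|w-p|<h/4$ for some $p\in\Lambda$, let $H$ have component
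$h\eta^{-1}I_p$ in $\cN_p$ and all other components zero. On $B_w$ we have
$|z-p|\le h/2$, so $\Pi(z)$ is bounded below by $\frac12$ on $\cN_p$. For
$z\ne p$ we have $|Hy|_z=\|\Pi(z)I_py\|$. To solve
$\Xi_H(z)((f,(y_q)),y)=\xi$, first read off $y_q$ for $q\ne p$. The
$\cW$-component then prescribes $(K-z)f+\eta y_p$, which determines $y_p$ and
$f$. The $\cN_p$-component determines $y$. Each of these operations is moderate.
\end{itemize}

Let $\gamma_H(z):\tW\to\cY$ be the second component of $\Xi_H(z)^{-1}$. Since
$|\xi|_z=|H\gamma_H(z)\xi|_z$, any two of our charts satisfy
\begin{equation}\label{eq:trans}
\|\gamma_H(z)H'\|\le C
\end{equation}
on their overlap. This includes the points of $\Lambda$, since all charts
containing such a point have the same map $H$.

Let $T=(I-ZP_{\cY})\tK:\tS\to\tS$. It has no eigenvalue in $\Gamma^+$. Let $\cE$
be the sum of its generalized eigenspaces for eigenvalues outside $U$, and put
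$\cW_{\cE}=\cE+Z\cY$. Then $\tK\cE\subseteq\cW_{\cE}$. The restriction
\begin{equation}\label{eq:inner}
\Xi_Z(z):\cE\oplus\cY\to\cW_{\cE}
\end{equation}
is bijective for $z\notin\sigma(T|_{\cE})$, and therefore on $U\cup\Gamma^+$.
Its inverse is holomorphic there and moderate on $\Gamma^+$. By the maximum
principle, the inverse is moderate on $U$ as well.

Now let $K^\#:\tS\to\tW$ be any linear map with
\begin{equation}\label{eq:pert}
\|K^\#-\tK\|\le\eps^{C_1},\qquad K^\#\cE\subseteq\cW_{\cE}.
\end{equation}
If the absolute constant $C_1$ is large enough, a Neumann series shows that all
the inverses above exist and remain moderate with $K^\#$ in place of $\tK$. It
also shows that~\eqref{eq:trans} persists with $C+1$ in place of $C$. We mark
the perturbed objects by $\#$. The identity
$\gamma_H^\#=(\gamma_H^\#H')\gamma_{H'}^\#$ then gives an absolute constant
$C_0\ge0$ such that
\begin{equation}\label{eq:compare}
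\|\gamma^\#_H(z)\xi\|\le e^{C_0}\|\gamma^\#_{H'}(z)\xi\|
\end{equation}
on every overlap.

\smallskip
\emph{Step 5 (Orbits leave $\cE$ quickly).}
We claim that there is a positive integer $k\le CD_\eps$ with this property: if
$K^\#$ satisfies~\eqref{eq:pert} and $v,K^\#v,\dots,(K^\#)^kv\in\cE$, then $v=0$.

Put $b=8(C_0+1)/\pi$ and
\[
\varphi(z)=b\int_{|\zeta|\le12}\log|z-\zeta|\,\frac{dA(\zeta)}{\rho(\zeta)^2}.
\]
This function is continuous and subharmonic, and
$\varphi(z)=\tau\log|z|+o(1)$ at infinity, with $\tau\le CD_\eps$. Take
$k=\lfloor\tau\rfloor+1$. For $|w|\le11$, the disc $B_w$ lies in
$\{|\zeta|\le12\}$ and $\rho\le2\rho(w)$ on it. Hence the mean of $\varphi$ over
$\partial B_w$ exceeds $\varphi(w)$ by
\begin{equation}\label{eq:gain}
b\int_{B_w}\log\frac{\rho(w)}{|\zeta-w|}\,\frac{dA(\zeta)}{\rho(\zeta)^2}
\ge\frac{\pi b}8=C_0+1 .
\end{equation}

For each $w$, write
\[
v=(K^\#-z)x_w(z)+H_wy_w(z),\qquad z\in B_w .
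\]
Here we use the perturbed map~\eqref{eq:inner} if $w\in U$, the exterior chart
if $|w|\ge10$, and the chart on $B_w$ otherwise. The functions $x_w$ and $y_w$
are holomorphic near $B_w$. So $u_w:=\log\|y_w\|$ is subharmonic there, where we
allow the constant $-\infty$. Define $u(z)=u_z(z)$. This function is bounded
above. By~\eqref{eq:overlap} and~\eqref{eq:compare},
\begin{equation}\label{eq:u}
u(z)\ge u_w(z)-C_0,\qquad z\in B_w .
\end{equation}
The identity
\[
v=z^{-k}(K^\#)^kv-(K^\#-z)\sum_{i=0}^{k-1}z^{-i-1}(K^\#)^iv
\]
shows that $u(z)\le-k\log|z|+O(1)$ at infinity. Thus $u+\varphi$ is subharmonic
on $|z|>10$ and tends to $-\infty$. By the maximum principle,
\[
A:=\sup_{\mathbb C}(u+\varphi)=\sup_{|w|\le11}(u+\varphi)<\infty .
\]
Suppose $A>-\infty$, and choose $|w|\le11$ with $(u+\varphi)(w)>A-1$. The
sub-mean inequality for $u_w$, together with~\eqref{eq:gain} and~\eqref{eq:u},
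gives a point $z\in\partial B_w$ with $(u+\varphi)(z)>A$. This is impossible, so
$u\equiv-\infty$.

By~\eqref{eq:u}, every $y_w$ vanishes, so $(K^\#-z)x_w(z)=v$. The functions
$x_w$ agree on overlaps. Indeed, if both centers lie in $U$ they are given by
the same formula, and otherwise $K^\#-z$ is injective on the overlap. They
therefore define an entire function $x$, and $\|x(z)\|\le\|v\|/(|z|-4)$ for
$|z|>4$. Liouville's theorem gives $x=0$, so $v=0$.

\smallskip
\emph{Step 6 (Moving the outer eigenvalues to zero).}
Put $\delta=\eps^{C_1}/k^2$, and apply $\delta$-deflation $k$ times to
$(\tK|_{\cE},\cE,\cW_{\cE})$. This gives pencils $(K_j,\cE_j,\cE_{j-1})$ for
$0\le j\le k$, with $\cE_{-1}=\cW_{\cE}$, $\cE_0=\cE$ and
$\|K_j-\tK|_{\cE_j}\|\le j\delta$. Define $K^\#$ to be $\tK$ on
$\tS\ominus\cE$, $K_j$ on $\cE_j\ominus\cE_{j+1}$ for $0\le j<k$, and $K_k$ on
$\cE_k$. Then~\eqref{eq:pert} holds and $K^\#\cE_j\subseteq\cE_{j-1}$.
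Step~5 gives $\cE_k=\{0\}$.

The last pencil therefore has the closure $z^kI$. By Lemma~\ref{lem:defl}
and~\eqref{eq:order0}, there is a projection $P'$ of $\cW_{\cE}$ onto $\cE$ with
\[
\sigma(P'\tK|_{\cE})\subseteq\{0\},\qquad
\|P'\|\le2(4/\delta)^k\le\eps^{-CD_\eps}.
\]
Set $Z'=(I-P')Z$. Then $P_{\cY}Z'=I$ and $Z'\cY=\ker P'$. For $z\ne0$ it follows
that $(\tK-z)\cE+Z'\cY=\cE+Z\cY$. For $z\notin U$ we also have
$\cE+(T-z)\tS=\tS$. Since $(\tK-T)\tS\subseteq Z\cY$, these identities give
\begin{equation}\label{eq:onto}
(\tK-z)\tS+Z'\cY=\tW,\qquad z\notin U\cup\{0\}.
\end{equation}

\smallskip
\emph{Step 7 (Return to the original pencil).}
Let $\omega(z)=\prod_{p\in\Lambda}(z-p)$ and $Q(z)=\omega(z)\pi_zZ'$. This is a
closure of order $L\le CD_\eps$, and
$|Q|\le2\cdot3^L\|Z'\|\le\eps^{-CD_\eps}$.

Let $z\notin U\cup\{0\}$. If $z\notin\Lambda$, applying $\pi_z$
to~\eqref{eq:onto} gives $(K-z)\cS+Q(z)\cY=\cW$. If $z=p\in\Lambda$, the
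$\cN_p$-component of $\tK-p$ vanishes. By~\eqref{eq:onto}, the component $Z'_p$
then maps onto $\cN_p$. So does $Q(p)=\eta\,\omega'(p)Z'_p$, and the same
conclusion holds. Hence
$\sigma(Q)\subseteq U\cup\{0\}\subseteq\{s\le\eps\}\cup\{0\}$.
\end{proof}

\end{document}
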